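# The Optimal Exponent of N-Term Bounds for the Entropy Rate of Binary Hidden Markov Processes with Algebraic or Typical Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a binary Markov chain observed through a binary symmetric channel, with both switching probabilities and the noise in $(0,\frac12)$. Chen, Li and Zhou enclose its entropy rate between two sums, with one term for each interval of an iterated function system. We determine how accurate such bounds can be when their $N$ terms are chosen freely. Suppose that the parameters are algebraic, or that the noise avoids a set of Hausdorff dimension zero depending on the chain. Then the smallest gap is $N^{-\gamma_1+o(1)}$, and the smallest error of a conditional entropy given $N$ states is $N^{-\gamma_2+o(1)}$. We give a formula for $\gamma_1,\gamma_2$ that allows the intervals to overlap or coincide. These exponents are attained by finite automata, and they strictly exceed those of the fixed-length bounds.

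**Key words** Hidden Markov process; Entropy rate; Upper and lower bounds; Blackwell measure; Quantization

## Introduction

The entropy rate of a hidden Markov process is an integral against the law of its filter [2], and it usually has to be approximated. Approximations based on the last $n$ outputs converge geometrically under broad conditions [3,4]. For the binary process, Chen, Li and Zhou [1] attach to each word of length $n$ an interval that contains the filter, and average the smallest and largest entropy over these intervals. Under a contraction hypothesis their two bounds differ by at most $M\delta^n$. The sums have $N=2^n$ terms, so the gap is a negative power of $N$. We ask for the best power that any choice of $N$ sets can give.

Discretized filters were used to approximate the entropy rate in [5]. Marzen and Crutchfield [6] bounded the number of predictive states from above by means of the box dimension of the filter's range. We know of no matching lower bound when the intervals overlap.

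The question leads to quantization of the filter. For separated conformal systems, the quantization exponent solves a pressure equation [7]. In general it is governed by the $L^q$ spectrum on $(0,1)$ [8], which remains to be computed. The closest computation is that of Barral and Feng [9], for exponentially separated self-similar systems. Our formula has the same three regimes as theirs. Here, however, the maps are nonlinear, the probabilities depend on the point, and different words can give the same map.

In this paper we find the best power for all algebraic parameters in $(0,\frac12)$, and hence for all rational ones. For each chain we also find it for all noise levels outside a set of dimension zero. No contraction hypothesis is needed. The lower bound uses the dimension theorem of Hochman and Solomyak [10], together with a lemma showing that bounded padding removes almost all coincidences between products. The lemma combines the connecting words of Abels, Margulis and Soifer [11] with all the absolute values of a number field. Algebraic conjugates serve a related purpose in [9]. The results are collected as a theorem in the Conclusion.

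## Basic concepts

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary binary Markov chain with transition probabilities $\pi_{ab}$. Let $Z_t$ be $X_t$ flipped independently with probability $\varepsilon$, and let $h$ be the entropy rate of $Z$. As in [1], we assume throughout that $0<\varepsilon,\pi_{01},\pi_{10}<\frac12$.

We write $\log=\log_2$, and $h_b$ is the binary entropy function. The index $r$ is 1 or 2. Positive constants $c,C$ may depend on the parameters and change from line to line. The sign $\asymp$ means equality up to such constants.

**The filter.** Put
$$Q=\begin{pmatrix}\pi_{00}&\pi_{10}\\ \pi_{01}&\pi_{11}\end{pmatrix},\qquad M_0=\operatorname{diag}(1-\varepsilon,\varepsilon)\,Q,\qquad M_1=\operatorname{diag}(\varepsilon,1-\varepsilon)\,Q .$$
Both $M_z$ have determinant $d=(1-\pi_{01}-\pi_{10})\varepsilon(1-\varepsilon)$. Set $\Delta=\log(1/d)$. The functions $f_z,g_z$ of [1] are defined on $[0,1]$ by
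$$M_z\binom{x}{1-x}=g_z(x)\binom{f_z(x)}{1-f_z(x)} .$$

We write words with the most recent symbol first. For $w=w_1\cdots w_n$, let $[w]$ be the event $Z_0Z_{-1}\cdots Z_{1-n}=w$, and let $P(w)$ be its probability. Put
$$M_w=M_{w_1}\cdots M_{w_n},\qquad A_w=d^{-n/2}M_w\in SL_2(\mathbb R),\qquad F_w=f_{w_1}\circ\cdots\circ f_{w_n}.$$
Let $I_w=F_w([0,1])$, and let $\ell(w)$ be its length. Both depend only on $A_w$.

Let $P_x(w)$ be the sum of the entries of $M_w\binom{x}{1-x}$. Since $Q$ is positive, $P_x(w)\asymp P(w)\asymp\|M_w\|$. Taking determinants gives
$$F_w(x)-F_w(x')=\frac{d^n(x-x')}{P_x(w)P_{x'}(w)}. \tag{1}$$
Consequently
$$P(uw)\asymp P(u)P(w),\qquad \ell(w)\asymp \frac{d^n}{P(w)^2}\asymp\|A_w\|^{-2},\qquad \ell(uw)\asymp\ell(u)\ell(w). \tag{2}$$

In the coordinate $y=\ln\frac{x}{1-x}$, the map $f_z$ becomes
$$\phi_z(y)=(-1)^z\kappa+\psi(y),\qquad \kappa=\ln\frac{1-\varepsilon}{\varepsilon},\qquad \psi(y)=\ln\frac{\pi_{00}e^y+\pi_{10}}{\pi_{01}e^y+\pi_{11}} .$$
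The function $\psi$ is bounded, so both maps take values in a compact interval $\mathcal Y$. Its derivative lies in $(0,1)$ and vanishes at infinity, so $\tau=\max\psi'<1$. Hence $c^n\le\ell(w)\le C\tau^n$.

The filter $\xi_t=P(X_t=0\mid Z_{-\infty}^t)$ satisfies $\xi_t=f_{Z_t}(\xi_{t-1})$. Thus $\xi=\xi_0$ is the unique point of the nested intervals $I_{Z_0\cdots Z_{1-n}}$. With $h_g=h_b\circ g_0$, we have $h=E\,h_g(\xi)$.

Since $f_0>f_1$, the intervals $I_{0^j}$ and $I_{1^j}$ shrink to different points. In particular, $\xi$ is not constant.

**Schemes.** An *$N$-term scheme* is a random variable $S\in\{1,\dots,N\}$, together with nonempty closed sets $J_1,\dots,J_N\subset[0,1]$, such that almost surely
$$\xi\in J_S,\qquad P(Z_1=0\mid \xi,S)=g_0(\xi).$$
The second condition holds for every function of the observed past and of independent randomness. Define
$$L_S=\sum_jP(S=j)\min_{J_j}h_g,\qquad U_S=\sum_jP(S=j)\max_{J_j}h_g,\qquad H_S=H(Z_1\mid S).$$
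Then $L_S\le h\le U_S$ and $h\le H_S$. The number $H_S$ is the least logarithmic loss of a predictor that knows only $S$.

Taking $S=Z_0\cdots Z_{1-n}$ and $J_w=I_w$ gives the sequences $L^{(n)},U^{(n)},H^{(n)}$ of [1] for the stationary process.

A scheme is an *interval automaton* if the $J_j$ are intervals and $S$ is the stationary state of a recursion $S_{t+1}=\sigma(S_t,Z_{t+1})$ with $f_z(J_j)\subset J_{\sigma(j,z)}$. Its weights are found from the stationary equations of the $2N$-state chain $(X_t,S_t)$. The scheme of [1] is of this kind.

**The exponents.** Let $\mathcal G_n$ be the set of distinct matrices $A_w$ with $|w|=n$. For $G\in\mathcal G_n$, let $p_n(G)$ be the total probability of the words of length $n$ that give $G$. For $0\le q\le1$ and $s\ge0$, put
$$\Lambda_n(q,s)=\sum_{G\in\mathcal G_n}p_n(G)^q\,\ell(G)^s,\qquad \Phi(q,s)=\lim_{n\to\infty}\frac1n\log\Lambda_n(q,s).$$
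The limit exists because (2) and $(a+b)^q\le a^q+b^q$ give $\Lambda_{n+m}\le C^{1+s}\Lambda_n\Lambda_m$.

The function $\Phi$ is Lipschitz and nonincreasing in $q$. It decreases in $s$ with slope at most $\log\tau$, and $\Phi(1,0)=0$. Also $\Phi(0,0)>0$, because concatenations of two equally long words with disjoint intervals give distinct maps.

So $\Phi(q,\beta(q))=0$ defines a continuous nonincreasing function $\beta$ with $\beta(0)>0=\beta(1)$. Let $q_r\in(0,1)$ solve $\beta(q_r)=rq_r$, and define
$$\gamma_r=r-1+\max_{q_r\le q\le1}\frac{1-\beta(q)}{q}. \tag{3}$$
The two endpoints give $\gamma_r\ge\max\{r,\,1/q_r-1\}$. If $q$ attains the maximum and $s=\beta(q)$, then
$$(1-q)+(rq-s)=q\gamma_r, \tag{4}$$
and both brackets are nonnegative.

## Optimal upper and lower bounds for the entropy rate

### 1. Reduction to quantization

Put
$$e_r(N)=\inf_{|\mathcal C|\le N}E\operatorname{dist}(\xi,\mathcal C)^r .$$

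The difference $H_S-h$ is the expected binary divergence between $g_0(\xi)$ and $E[g_0(\xi)\mid S]$. The function $g_0$ is affine, nonconstant, and bounded away from 0 and 1. Therefore
$$H_S-h\asymp E\operatorname{Var}(\xi\mid S). \tag{5}$$

Each of $h-L_S$ and $U_S-h$ is at least $E\operatorname{dist}(h_g(\xi),\mathcal C')$ for some set $\mathcal C'$ of at most $N$ numbers. The function $h_g$ has at most one critical point, so some interval $I_u$ contains none. Then $h_g\circ F_u$ is bi-Lipschitz on $[0,1]$.

On $[u]$ we have $\xi=F_u(\xi_{-|u|})$, and $P([u]\mid\xi_{-|u|})\ge c$. Restrict the expectation to $[u]$, project $\mathcal C'$ onto the interval $h_g(I_u)$, and pull it back by $h_g\circ F_u$. This bounds the expectation below by $c\,e_1(N)$.

Thus every $N$-term scheme satisfies
$$h-L_S\ge c\,e_1(N),\qquad U_S-h\ge c\,e_1(N),\qquad H_S-h\ge c\,e_2(N). \tag{6}$$

### 2. Choosing the points

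Take $q,s$ as in (4). Divide each $\mathcal G_n$ into $O(n^2)$ classes according to $\lfloor\log p_n(G)\rfloor$ and $\lfloor\log\ell(G)\rfloor$. A class with $K$ elements, total probability $m$ and greatest length $l$ satisfies
$$K^{1-q}m^ql^s\le C\Lambda_n(q,s).$$

Fix a small $\eta>0$, and call a class *heavy* if $ml^r>\eta$. All classes of level 1 are heavy. At some level $n_0=O(\log(1/\eta))$, none is.

Since $\Phi(q,s)=0$, a heavy class of level at most $n_0$ has
$$K^{1-q}(1/l)^{rq-s}\le\eta^{-q-o(1)}.$$
By (4), $\min\{K,1/l\}\le\eta^{-1/\gamma_r-o(1)}$. For each such class, put into $\mathcal C$ either one point from each of its intervals or a grid of mesh $l$ in $[0,1]$, whichever is smaller. There are $O(n_0^3)$ classes, so $|\mathcal C|\le\eta^{-1/\gamma_r-o(1)}$.

Read the past backwards until the class of the word $w$ read so far is not heavy. The preceding class was heavy, so $\operatorname{dist}(\xi,\mathcal C)\le C\ell(w)$ by (2). Each class that is not heavy therefore contributes at most $C\eta$ to $E\operatorname{dist}(\xi,\mathcal C)^r$. The total is $O(n_0^3\eta)$. Hence, for all parameters,
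$$e_r(N)\le N^{-\gamma_r+o(1)}. \tag{7}$$

### 3. An automaton with this accuracy

Let $\mathcal C$ be the union of two sets that achieve (7) for $r=1$ and $r=2$. We work in the coordinate $y$, which is bi-Lipschitz to $x$ on $\mathcal Y$. By projecting, we may assume $\mathcal C\subset\mathcal Y$. Let $Y_t$ be the coordinate of $\xi_t$. Put
$$\eta=N^{-\gamma_1-\gamma_2},\qquad \rho(y)=\eta+\operatorname{dist}(y,\mathcal C).$$
Then $\rho$ is 1-Lipschitz, and $E\rho(Y_0)^r\le N^{-\gamma_r+o(1)}$.

Fix $\theta>0$ with $(1+\theta)^2\tau<1$. The allowed *radii* are $\theta\eta(1+\theta)^j$ for $j\ge0$, up to the first one that exceeds the length of $\mathcal Y$. The allowed *centres* are the points of $\mathcal C$ and their translates by plus or minus a radius that lie in $\mathcal Y$. Every $y\in\mathcal Y$ is within $\theta\rho(y)$ of a centre: move towards $y$ from its nearest point in $\mathcal C$, by the largest radius that fits, if any does.

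A state is a centre $a$ with a radius $R$, and its interval is $[a-R,a+R]\cap\mathcal Y$. There are $O(N\log^2N)$ states. On reading $z$, move to the centre $a'$ nearest to $\phi_z(a)$. Take the least radius
$$R'\ge\tau R+|a'-\phi_z(a)|,$$
or the largest radius if there is none. Then $\phi_z$ maps the old interval into the new one.

Take any stationary version of the finite chain $(X_t,Z_t,S_t)$. The closed interval of $S_0$ meets every $I_{Z_0\cdots Z_{1-n}}$, so it contains $\xi$. The probability of $X_t=0$ given $(Z_i,S_i)_{i\le t}$ obeys the filter recursion, so it equals $\xi_t$. Thus $S_0$ is a scheme.

Let $(a_t,R_t)$ be the state at time $t$. Since $\rho(\phi_{Z_{t+1}}(a_t))\le\rho(Y_{t+1})+\tau R_t$, we have
$$R_{t+1}\le\theta\eta+(1+\theta)\big(\tau R_t+\theta\rho(\phi_{Z_{t+1}}(a_t))\big)\le(1+\theta)^2\tau R_t+C\rho(Y_{t+1}).$$
Stationarity and Minkowski's inequality give $ER_0^r\le C\,E\rho(Y_0)^r$. Moreover $U_S-L_S\le C\,ER_0$, and $H_S-h\le C\,ER_0^2$ by (5).

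Replace $N$ by $\lfloor N/\log^3N\rfloor$. For all parameters, we obtain an interval automaton with at most $N$ states such that
$$U_S-L_S\le N^{-\gamma_1+o(1)},\qquad H_S-h\le N^{-\gamma_2+o(1)}. \tag{8}$$

### 4. Padding for algebraic parameters

The converse to (8) rests on the following property.

**(P)** For all large $n$, each $G\in\mathcal G_n$ can be assigned a matrix $\tilde G=A_uGA_{u'}$. The words $u,u'$ may depend on $G$, but their lengths depend on neither $G$ nor $n$. The assignment satisfies:

1. The map $(G_1,\dots,G_m)\mapsto\tilde G_1\cdots\tilde G_m$ is at most $n^{Cm}$-to-one for every $m$.
2. The matrices $\tilde G$ have no common eigenvector.
3. The matrices $\tilde G$ form a *Diophantine* set: distinct products of $m$ of them differ in norm by at least $c_n^m$, for some $c_n>0$.

We first prove (P) when $\varepsilon,\pi_{01},\pi_{10}$ are algebraic. Item 3 then holds for any padding, since finite sets of algebraic matrices are Diophantine [10, §6.1].

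Let $\mathbb K\subset\mathbb R$ be a number field containing the entries and eigenvalues of $A_0,A_1$. Each of these matrices has two distinct positive eigenvalues. They have no common eigenvector. Indeed, $A_0A_1^{-1}$ is diagonal and not scalar, so a common eigenvector would be a coordinate vector, which is impossible for a positive matrix.

*Connecting words.* Let $y$ be a nonzero row and $x$ a nonzero column over any extension of $\mathbb K$. We claim that, for every $L$,
$$yA_0^iA_1^{L-i}x=0\quad\text{for at most three }i\in\{0,\dots,L\}. \tag{9}$$
Write $A_0=\sum_j\lambda_j\Pi_j$ and $A_1=\sum_k\lambda'_k\Pi'_k$, with spectral projections of rank one. The expression in (9) equals
$$\sum_{j,k}(y\Pi_j\Pi'_kx)\,(\lambda'_k)^L\,(\lambda_j/\lambda'_k)^i .$$
All products $\Pi_j\Pi_k'$ are nonzero. So a coefficient is nonzero exactly when $y\Pi_j\ne0$ and $\Pi_k'x\ne0$. Among these pairs, exactly one maximizes $\lambda_j/\lambda_k'$. The sum is therefore a nontrivial combination of at most four exponentials with distinct positive bases. The generalized Vandermonde determinants of these bases are nonzero elements of $\mathbb K$, which proves (9).

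For each place $v$ of $\mathbb K$, use the maximum norm on $\mathbb K_v^2$ and its operator norm. Let $V$ be the set of places at which the family of all $A_w$ is unbounded. It is finite and nonempty. Put
$$L=3|V|,\qquad \mathcal T=\{A_0^iA_1^{L-i}:0\le i\le L\}.$$

Suppose that for each $v\in V$ we are given a nonzero matrix $B_v$ and a nonzero matrix or column $B_v'$ over $\mathbb K_v$. By (9), one $T\in\mathcal T$ makes all the products $B_vTB_v'$ nonzero. The unit spheres are compact, so there is a fixed $c_0\in(0,1]$ such that $T$ can always be chosen with
$$\|B_vTB'_v\|_v\ge c_0\|B_v\|_v\|B'_v\|_v\qquad\text{for all }v\in V. \tag{10}$$

*Invariant cones.* Let $C_0\ge1$ bound the norms of $\mathcal T$ at these places, and put $\delta=c_0^2/(4C_0^2)$. For each $v\in V$, take a word whose matrix has very large $v$-norm, and join these words using (10). Every matrix of determinant one has norm at least one. So we obtain a word whose matrix $W$ satisfies $\|W\|_v\ge2/\delta$ for all $v\in V$.

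We now drop the subscript on norms. Choose a unit vector $b_v$ with $\|Wb_v\|=\|W\|$, and let $x_v$ be a unit multiple of $Wb_v$. Define
$$\mathcal K_v=\{x\ne0:\ |\det(x,x_v)|\le\delta\|x\|\}.$$
Each $x\in\mathcal K_v$ is a multiple of a vector within $2\delta$ of $x_v$. To see this, expand $x$ in $x_v$ and a coordinate vector $e$ with $|\det(e,x_v)|=1$.

Given $G$, use (10) twice to choose first $T'$ and then $T$ in $\mathcal T$, so that
$$\tilde G:=WTGT'\quad\text{satisfies}\quad\|\tilde Gx_v\|\ge c_0^2\|W\|\|G\|\quad\text{for all }v\in V.$$
Since $\|\tilde G\|\le C_0^2\|W\|\|G\|$, the choice of $\delta$ gives, for $x\in\mathcal K_v$,
$$\|\tilde Gx\|\ge\tfrac14c_0^2\|W\|\|G\|\|x\|\ge\delta\|\tilde G\|\|x\|. \tag{11}$$
Since $\det W=1$, we also have
$$\frac{|\det(\tilde Gx,x_v)|}{\|\tilde Gx\|}=\frac{|\det(TGT'x,b_v)|}{\|W\|\,\|\tilde Gx\|}\le\frac{2}{\delta\|W\|^2}\le\delta .$$
Thus every $\tilde G$ maps $\mathcal K_v$ into itself.

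*Counting coincidences.* Suppose that $\tilde G_1\cdots\tilde G_m=\tilde G_1'\cdots\tilde G_m'$, and put $B=\tilde G_1$, $B'=\tilde G_1'$. Apply both sides to $x_v$. This gives a vector $z=Bx=B'x'$ with $x,x'\in\mathcal K_v$. For coordinate vectors $e,e'$, inequality (11) yields
$$|\det(Be,z)|=|\det(e,x)|\le\frac{\|z\|}{\delta\|B\|},\qquad |\det(z,B'e')|\le\frac{\|z\|}{\delta\|B'\|}.$$
Cramer's identity $\det(a,b)z=\det(z,b)a+\det(a,z)b$ now gives
$$|\det(Be,B'e')|\le\frac1\delta\left(\frac{\|B\|}{\|B'\|}+\frac{\|B'\|}{\|B\|}\right).$$
Up to sign, these determinants are the entries of $B^{-1}B'$.

Suppose that $B$ and $B'$ have the same vector $(\lfloor\log\|B\|_v\rfloor)_{v\in V}$. Then $B^{-1}B'$ is uniformly bounded at the places of $V$. It is uniformly bounded at every other place by the definition of $V$. It is also integral outside a fixed finite set of places. Its entries therefore have bounded height in $\mathbb K$, so it belongs to a fixed finite set.

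There are $O(n^{|V|})$ possible norm vectors. Hence the product determines $\tilde G_1$ up to $O(n^{|V|})$ choices. Each choice comes from at most $|\mathcal T|^2$ matrices $G_1$. Cancelling $\tilde G_1$ and repeating proves item 1.

Finally, suppose that $x$ is a common eigenvector of all $\tilde G$. Take a nonzero row $y$ with $yx=0$. Each matrix $G=A_0^iA_1^{n-i}$ then satisfies $(yWT)G(T'x)=0$ for some $T,T'\in\mathcal T$. By (9), this forces $n+1\le3|\mathcal T|^2$. So item 2 holds for large $n$.

We conclude that **(P) holds for all algebraic parameters.**

### 5. Typical parameters

Property (P) also holds, with empty padding, whenever
$$\|A_u-A_w\|\ge c^n\quad\text{for all }n\text{ and all distinct words }u,w\text{ of length }n. \tag{12}$$
We verify (12) for typical noise by the method of [12,13].

Fix the chain. On a thin strip $|\operatorname{Im}y|<\vartheta$, the function $\psi$ is holomorphic and bounded, with $|\psi'|\le\tau'<1$. Both maps $\phi_z$ preserve this strip when $|\operatorname{Im}\kappa|<(1-\tau')\vartheta$. Put
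$$y_w(\kappa)=\phi_{w_1}\circ\cdots\circ\phi_{w_n}(0).$$
The functions $y_{0u}-y_{1w}$ are holomorphic, and equal $2\kappa+O(1)$ uniformly in $u,w,\kappa$. They form a normal family whose closure does not contain the zero function.

Fix a compact interval $J\subset(0,\infty)$. For each function in the closure, choose a contour around $J$ on which it does not vanish. Nearby functions have the same number of zeros inside, and are uniformly bounded below on the contour. Divide out these zeros and apply the minimum modulus principle. By compactness, there is an integer $k\ge1$ such that every function $f$ of the family satisfies
$$|f(\kappa)|\ge c\prod_i|\kappa-\kappa_i|\quad\text{on }J,$$
with at most $k$ complex points $\kappa_i$. For small $\eta$, the set $\{\kappa\in J:|f(\kappa)|\le\eta\}$ is thus covered by $k$ intervals of length $C\eta^{1/k}$.

Let $\mathcal E_t$ consist of the $\kappa\in J$ for which, for infinitely many $n$, some pair with $|u|=|w|<n$ has $|y_{0u}-y_{1w}|\le2^{-tn}$. There are at most $4^n$ such pairs, so $\dim_H\mathcal E_t\le2k/t$. Hence $\bigcap_t\mathcal E_t$ has dimension zero.

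Outside this intersection, all these differences are at least $c^n$, for every $n$. Adding a common prefix costs a bounded factor per letter, because $\psi'$ is bounded below on $\mathcal Y$. So $|F_u(\frac12)-F_w(\frac12)|\ge c^n$ for distinct words of length $n$, which implies (12).

Countably many intervals $J$ cover $(0,\infty)$. Therefore, **for each chain, (12) and (P) hold for all $\varepsilon$ outside a set of Hausdorff dimension zero.**

### 6. No scheme does better

We use the following result [10, Theorem 1.1]. Let $\mu$ be a probability measure on a finite Diophantine subset of $SL_2(\mathbb R)$. Suppose that its support generates an unbounded group that preserves no nonempty finite set of lines. Then the stationary measure on the projective line is unique, and its local dimension is almost everywhere
$$D=\min\{1,\ h_{\rm RW}/2\chi\}.$$
Here $h_{\rm RW}=\lim\frac1mH(\mu^{*m})$, and $\chi$ is the top Lyapunov exponent.

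Assume (P). Define $\beta_n(q)$ by $\Lambda_n(q,\beta_n(q))=1$. Define $\gamma_{r,n}$ from $\beta_n$ in the same way as $\gamma_r$ is defined from $\beta$. The functions $\beta_n$ are smooth and nonincreasing. They converge pointwise to the continuous function $\beta$, and hence uniformly. Thus $\gamma_{r,n}\to\gamma_r$.

Fix a large $n$. Let $q$ attain the maximum that defines $\gamma_{r,n}$, and put $s=\beta_n(q)$. Then $\nu(G)=p_n(G)^q\ell(G)^s$ is a probability vector on $\mathcal G_n$. Let $H_\nu$ be its entropy, and set
$$a=-\sum_G\nu(G)\log p_n(G),\qquad b=-\sum_G\nu(G)\log\ell(G).$$
We have $H_\nu=qa+sb$ and $\beta_n'(q)=-a/b$. So the derivative of $(1-\beta_n(q))/q$ at the maximizer is $(H_\nu-b)/(bq^2)$.

It follows that $H_\nu\le b$ if $q<1$, and that $H_\nu\ge b$ if $s<rq$. The analogue of (4) then gives
$$a-H_\nu+rb=\frac{(1-q)H_\nu+(rq-s)b}{q}=\gamma_{r,n}\min\{H_\nu,b\}. \tag{13}$$
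Since $a\ge H_\nu$ and $b\asymp n$, this also shows that $\min\{H_\nu,b\}\asymp n$.

Let $G_1,G_2,\dots$ be independent with law $\nu$. The intervals of $\tilde G_1\cdots\tilde G_m$ shrink to a random point $\zeta$, whose law is stationary for $\tilde G_1$. Each $\tilde G$ has two distinct positive eigenvalues. So the group they generate is unbounded, and a finite invariant set of lines would consist of common eigenlines. By (P), the quoted theorem applies.

By (2), almost surely
$$-\tfrac1m\log\ell(\tilde G_1\cdots\tilde G_m)\to2\chi=b+O(1).$$
Item 1 of (P) gives $h_{\rm RW}\ge H_\nu-C\log n$. Hence
$$k:=2\chi D-2\ge\min\{H_\nu,b\}-O(\log n)>0,$$
with constants independent of $n$.

Put $\delta_m=2^{-m(2\chi-1)}$, and note that $D(2\chi-1)>k$. By Egorov's theorem, there is a set $\Omega$ with $P(\zeta\in\Omega)\ge0.9$ such that, for all large $m$,
$$P(|\zeta-x|\le4\delta_m)\le2^{-mk}\qquad\text{for every }x\in\Omega .$$
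Let $N$ be large, take $m=\lceil\log(10N)/k\rceil$, and let $|\mathcal C|\le N$. An interval of length $4\delta_m$ that meets $\Omega$ has probability at most $1/(10N)$. Thus
$$P(\operatorname{dist}(\zeta,\mathcal C)\le2\delta_m)\le0.2 .$$

By the limit above and the law of large numbers, with probability at least $0.9$ we have
$$\ell(\tilde G_1\cdots\tilde G_m)\le\delta_m,\qquad \prod_ip_n(G_i)\ge2^{-m(a-H_\nu+1)}\prod_i\nu(G_i). \tag{14}$$
So there is a set of sequences $(G_1,\dots,G_m)$, of $\nu^{\otimes m}$-measure at least $0.7$, that satisfy (14) and whose intervals are at distance at least $\delta_m$ from $\mathcal C$.

We now return to the process $Z$. For each such sequence, take all choices of words $w_i$ of length $n$ with $A_{w_i}=G_i$. Let $\tilde w_i$ be the padded words, and form the union of the events $[\tilde w_1\cdots\tilde w_m]$. By (2), this union has probability at least $c^m\prod_ip_n(G_i)$, with $c$ independent of $n$. On it, $\operatorname{dist}(\xi,\mathcal C)\ge\delta_m$.

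The padding has fixed length, so the $w_i$ occupy fixed positions. Different sequences therefore give disjoint events. Summing over them gives
$$e_r(N)\ge0.7\,c^m\,2^{-m(a-H_\nu+1)}\,\delta_m^r,$$
and so
$$\limsup_{N\to\infty}\frac{-\log e_r(N)}{\log N}\le\frac{a-H_\nu+rb+O(1)}{\min\{H_\nu,b\}-O(\log n)} .$$
By (13), the right side tends to $\gamma_r$ as $n\to\infty$. Thus, under (P),
$$e_r(N)\ge N^{-\gamma_r-o(1)}. \tag{15}$$
Together with (6), this shows that the exponents in (8) cannot be improved.

### 7. Evaluating the exponents

Let
$$\Psi(\alpha)=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}P(w)^\alpha .$$
This is $1-\alpha$ times the Rényi entropy rate of $Z$ of order $\alpha$. It is the pressure of the Hölder potential $\alpha\log g_{Z_1}(\xi_0)$ on the full shift, so it is real analytic in $\alpha$ [14].

The function $\Psi$ is convex, with $\Psi(0)=1$ and $\Psi(1)=0$. Jensen's inequality gives $\Psi(\alpha)\ge(1-\alpha)h$, so $\Psi'(1)=-h$. Since $\xi$ is not constant, $h<1$. Hence $\Psi$ is not affine, and is therefore strictly convex.

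By (2), summing over words instead of distinct matrices replaces $\Phi$ by
$$\Phi^0(q,s)=\Psi(q-2s)-s\Delta . \tag{16}$$
Define $\beta^0,q_r^0,\gamma_r^0$ from $\Phi^0$ as before. We have $\Phi\le\Phi^0$, so $\gamma_r\ge\gamma_r^0$. Call the parameters *free* if distinct words of equal length always give distinct matrices. In that case $\gamma_r=\gamma_r^0$.

*A threshold.* By (3), $\gamma_r^0=r$ exactly when
$$\omega(q):=\Phi^0(q,1-q)=\Psi(3q-2)-(1-q)\Delta$$
is nonnegative on $[q_r^0,1]$. This function is convex, with $\omega(1)=0$ and $\omega'(1)=\Delta-3h$. Hence
$$\gamma_r^0=r\iff 3h\ge\Delta . \tag{17}$$
The condition compares $h$ with the mean contraction rate $\Delta-2h$. The same comparison appears in the study of singularity of the filter's law in [15].

*The fixed-length bounds.* The oscillation of $h_g$ on $I_w$ is at most $C\ell(w)$. It is at least $c\ell(w)$ if $w$ begins with the word $u$ of Step 1. Thus $U^{(n)}-L^{(n)}\asymp\Lambda_n(1,1)$.

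Given $[w]$, the law of $\xi_{-n}$ has density $P_x(w)/P(w)\asymp1$ with respect to the law of $\xi$. So (1) gives $\operatorname{Var}(\xi\mid[w])\asymp\ell(w)^2$, and (5) gives $H^{(n)}-h\asymp\Lambda_n(1,2)$.

With $N=2^n$, the exponents of the scheme of [1] are therefore
$$\gamma_r^{\rm fix}=r\Delta-\Psi(1-2r)\le r(\Delta-2h). \tag{18}$$
The function $q\mapsto\Phi^0(q,rq)$ is strictly convex. It takes the values $1$, $0$ and $-\gamma_r^{\rm fix}$ at $0$, $q_r^0$ and $1$. Hence, for all parameters,
$$\gamma_r^{\rm fix}<1/q_r^0-1\le\gamma_r^0\le\gamma_r . \tag{19}$$
We have $h\ge h_b(\varepsilon)$, so (18) tends to zero as $\pi_{01},\pi_{10}\to0$ and $\varepsilon\to\frac12$. Since $\gamma_r\ge r$, the ratio $\gamma_r/\gamma_r^{\rm fix}$ is unbounded.

*An example.* Take $\pi_{01}=\pi_{10}=0.1$ and $\varepsilon=0.45$. Then $\max f_z'=0.198/0.46^2<1$, so the hypothesis of [1] holds. On the odds $o=x/(1-x)$, the two maps act by
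$$o\mapsto\Big(\frac{11}{9}\Big)^{\pm1}\frac{9o+1}{o+9}.$$
If $o$ is not an 11-adic unit, then $(9o+1)/(o+9)$ is a unit. So the 11-adic valuation of the odds of $F_w(0)$ determines $w_1$, and inductively $F_w(0)$ determines all of $w$. The parameters are therefore free.

Here $\Delta<2.337$ and $h>0.992$. By (17), $\gamma_1=1$ and $\gamma_2=2$. By (18), $\gamma_1^{\rm fix}<0.36$ and $\gamma_2^{\rm fix}<0.72$.

### 8. Coincidences change the exponents

Suppose that $A_u=A_{u'}$, where $|u|=|u'|$ and $u$ is lexicographically larger than $u'$. Then the lexicographically least word representing any $G\in\mathcal G_n$ does not contain $u$.

Give each word the weight $m(w)=P(w)^q\ell(w)^s$. At a fixed length, this depends only on $A_w$. By (2), under the normalized weights a given block of length $|u|$ equals $u$ with probability bounded below, whatever the other letters are. So the words that avoid $u$ carry an exponentially small fraction of the total weight.

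Let $n_G$ be the number of words of length $n$ that represent $G$. Hölder's inequality gives
$$\Lambda_n(q,s)=\sum_Gn_G^q\,m(G)\le\Big(\sum_wm(w)\Big)^q\Big(\sum_{w\text{ avoids }u}m(w)\Big)^{1-q}.$$
Hence $\Phi<\Phi^0$ for $q<1$. If $3h<\Delta$, then by (17) the maximum defining $\gamma_r^0$ occurs at some $q<1$. We conclude that
$$\gamma_r>\gamma_r^0\quad\text{if the parameters are not free and }3h<\Delta. \tag{20}$$

Such parameters exist. Take $\pi_{01}=\pi_{10}=p$, and put $t=\varepsilon/(1-\varepsilon)$ and $a=p^2/(1-p)^2$. The matrix $M_{01110}Q^{-1}$ is symmetric, and exchanging its diagonal entries gives $M_{10001}Q^{-1}$. Multiplying out shows that these diagonal entries agree exactly when
$$t(t+a)^2+a(1+t)^2=t^2\big(ta(1+t)^2+(1+ta)^2\big).$$
The left side is smaller at $a=0$ and larger at $a=1$. So for every $\varepsilon$, some $p\in(0,\frac12)$ gives $A_{01110}=A_{10001}$. This $p$ is algebraic when $\varepsilon$ is. If $\varepsilon\le\frac18$, then $\Delta>3>3h$, and (20) applies.

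## Conclusion

We have proved the following.

**Theorem.** Let $0<\varepsilon,\pi_{01},\pi_{10}<\frac12$, and define $\gamma_1,\gamma_2$ by (3).

**(a)** There are interval automata with at most $N$ states such that
$$U_S-L_S\le N^{-\gamma_1+o(1)},\qquad H_S-h\le N^{-\gamma_2+o(1)}.$$
Both exponents strictly exceed those of the fixed-length scheme of [1]. The ratios are unbounded as the parameters vary.

**(b)** Suppose that the three parameters are algebraic, or that (12) holds. For each chain, (12) holds for all $\varepsilon$ outside a set of Hausdorff dimension zero. Then, uniformly over all $N$-term schemes,
$$\min\{h-L_S,\ U_S-h\}\ge N^{-\gamma_1-o(1)},\qquad H_S-h\ge N^{-\gamma_2-o(1)}.$$

**(c)** For free parameters, $\gamma_r$ is determined by $\Delta$ and the Rényi entropy rates of $Z$ through (16), and $\gamma_r=r$ exactly when $3h\ge\Delta$. If the parameters are not free and $3h<\Delta$, then $\gamma_r$ strictly exceeds the value obtained from (16). This happens for some algebraic parameters.

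Under the assumptions of (b), the theorem gives the exact power of $N$ that the interval method of [1] can reach. It also gives the exact exponent of the excess logarithmic loss of the best $N$-state predictor. It does not restrict methods of a different form, such as the periodic-orbit expansions of [16]. We have not determined the factor $N^{o(1)}$, and (b) is not proved for non-algebraic parameters that violate (12).
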